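# Optimality properties of extremals without prescribed switching structure in problems with semilinear state equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Mayer problems with free terminal state, box constrained vector control and state equation $\dot x=f(t,x)+B(t)u$. The zero sets of the switching functions are arbitrary. A Riccati recursion with finitely many jumps is shown to be regular exactly when quadratic growth in the Goh norm is stable under small linear perturbations. If the strengthened Kelley condition holds at the degenerate zeros, then strong local optimality itself, with or without quadratic growth, is equivalent to local minimality of a $C^{1,1}$ function of finitely many variables.

Further, unperturbed quadratic growth is characterized by a condition on finite families of impulses together with a local condition at countably many points. The latter is explicit for scalar controls and $C^2$ data.

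**Keywords:** optimality conditions, Riccati equation, bang-bang control, singular arcs, finite-dimensional reduction.

## 1. Introduction

Second-order tests for problems with linearly entering control usually start from a prescribed finite sequence of arcs. For the problem (P) below, Felgenhauer (2005, Theorem 5.1) derived strict strong local optimality and quadratic growth from a piecewise matrix differential equation. Several components may switch at once, but all zeros of the switching functions must be simple and interior, and the test is only sufficient. That paper closes with the conjecture that a positive definite Hessian w.r.t. the switching points suffices also for multiple switches.

For general control-affine systems, simple switches are covered by Milyutin and Osmolovskii (1998) and Agrachev, Stefani and Zezza (2002). Double switches are treated by Felgenhauer, Poggiolini and Stefani (2009) and Poggiolini and Spadini (2011). Christof and Wachsmuth (2018) give no-gap conditions when the switching function is smaller than $\varepsilon$ only on a set of measure $O(\varepsilon)$. Finite concatenations of bang and singular arcs are studied by Aronna et al. (2012) and Poggiolini and Stefani (2018), and finite concatenations of regular arcs by Agrachev and Motta (2026). Without a prescribed structure, sufficient conditions are known in the form of inequalities on infinite-dimensional sets of control variations, see Osmolovskii and Veliov (2020) and, for elliptic problems, Casas (2012) and Fuica and Jork (2026).

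Here we keep the problem class of Felgenhauer (2005), drop both of its bang-bang assumptions, and prove equivalences. Any number of components may be singular, switch infinitely often, or have Cantor sets of switching zeros. After the preparations in Sections 2 and 3, we show the following.

- A finite Riccati test is necessary and sufficient for *stable* quadratic growth at every extremal (Section 4).
- Under the Kelley condition (K), strong local optimality is decided by a function of $d<\infty$ variables, also where second-order tests are inconclusive. The Riccati test is the case $d=0$. In Felgenhauer's setting (K) is void, and strong local optimality is equivalent to local optimality of the switching points, with no condition on the Hessian (Section 5).
- Quadratic growth is characterized at every extremal (Section 6).

Section 7 gives two examples.

Several tools are borrowed. The transformation is due to Goh (1966), and the norm is that of Dmitruk's theory, see Aronna et al. (2012). For the singular Riccati equation see Clements and Anderson (1978), and for jump conditions at simple switches Osmolovskii and Lempio (2002). Stable growth follows Poliquin and Rockafellar (1998) and Bonnans and Shapiro (2000). Section 5 adapts the splitting idea of Gromoll and Meyer (1969) and uses Legendre forms (Hestenes, 1951). Section 6 uses conjugate functionals as in Wachsmuth and Wachsmuth (2022), and truncation as in Fonseca, Müller and Pedregal (1998).

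Notation: $\|\cdot\|_p$ is the norm of $L_p(0,1)$, and $C$ is a generic constant. For an index set $I$, $B_I$ consists of the columns of $B$ with indices in $I$, and $R_I$ is the principal submatrix of $R$. Terms belonging to empty index sets are omitted. Neighborhoods are taken relative to $[0,1]$.

## 2. The problem. Growth conditions

We study

$$
\text{(P)}\qquad \min J(x,u)=k(x(1)),\qquad \dot x=f(t,x)+B(t)u,\quad x(0)=x_0,\quad u(t)\in U=[-1,1]^m .
$$

ASSUMPTION 2.1 (standing) *The functions $f,\nabla_xf,\nabla_x^2f$ are continuous, $k\in C^2$, and $B\in C^1$.*

Fix an admissible pair $(x^0,u^0)$. Along it, put $A=\nabla_xf$, and let $\dot p=-A^Tp$, $p(1)=\nabla k(x^0(1))$, and $\sigma=B^Tp$. We assume that the pair is an *extremal*, i.e. $u^0(t)$ minimizes $\sigma(t)^Tu$ over $U$ for almost all $t$. Set

$$
W=\nabla_x^2(p^Tf),\qquad G=\nabla^2k(x^0(1)),\qquad R=B^TWB,\qquad \Gamma=AB-\dot B .
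$$

Since $\dot\sigma=-\Gamma^Tp$, we have $\sigma\in C^1$. Define

$$
Z_i=\{t:\sigma_i(t)=0\},\qquad D_i=\{t\in Z_i:\dot\sigma_i(t)=0\}.
$$

The points of $D_i$ are the *degenerate* zeros. The other zeros are *simple* and are isolated in $Z_i$. Let $S_i^+$ and $S_i^-$ be the essential supports of $1-u_i^0$ and $1+u_i^0$. The points of $S_i^+\cap S_i^-$ are zeros of $\sigma_i$, and we call them *two-sided*. Interior simple zeros are two-sided.

The hypotheses of Felgenhauer (2005) say that all $D_i$ are empty and $0,1\notin\bigcup Z_i$. We call this the *strict bang-bang case*. The strengthened Kelley condition will be used in the form

**(K)** $R_I(t)\succ0$ whenever $I\neq\emptyset$ and $t\in\bigcap_{i\in I}D_i$.

Let $X=L_2(0,1;\mathbb R^m)\times\mathbb R^m$, with elements $h=(h(\cdot),\hat h)$ and norm $\|h\|^2=\|h\|_2^2+|\hat h|^2$. A continuous function $z$ is identified with $(z,z(1))$. The continuous linear functionals on $X$ are

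$$
\langle\psi,h\rangle=\psi(1)^T\hat h-\int_0^1\dot\psi^Th\,dt,\qquad \psi\in W_2^1 .
$$

Control variations are represented by their primitives. We put

$$
V=\{z\in W^1_\infty:\ z(0)=0,\ u^0+\dot z\in U\text{ a.e.}\},\qquad 
F(z)=\int_0^1\sigma^T\dot z\,dt=\sum_i\int_0^1|\sigma_i||\dot z_i|\,dt .
$$

Strong local minimality means minimality among admissible pairs with small $\|x-x^0\|_\infty$. The extremal has *quadratic growth* if, for some $c,\varepsilon>0$,

$$
J(x,u)-J(x^0,u^0)\ge c\|z\|^2,\qquad z=\int_0^{\cdot}(u-u^0)\,dt, \tag{1}
$$

for all admissible pairs with $\|x-x^0\|_\infty\le\varepsilon$.

For $g\in C^1$, let $(\mathrm P^g)$ be the problem with objective $J^g=J+\int_0^1g^Tu\,dt$. After adding one state it is again of the form (P), and $g$ is added to the switching function. The growth is *stable* if there are $c,\varepsilon>0$ such that

$$
J^g(x,u)-J^g(\bar x,\bar u)\ge c\Big\|\int_0^{\cdot}(u-\bar u)\,dt\Big\|^2
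$$

whenever $\|g\|_{C^1}\le\varepsilon$, $(\bar x,\bar u)$ is an extremal of $(\mathrm P^g)$, $(x,u)$ is admissible, and both $x$ and $\bar x$ are within distance $\varepsilon$ of $x^0$.

## 3. The second variation

For $h\in X$ let $\dot\zeta=A\zeta+\Gamma h$, $\zeta(0)=0$, and put $\eta=\zeta+Bh$, $\hat\eta=\zeta(1)+B(1)\hat h$. If $h=z\in V$, then $\dot\eta=A\eta+B\dot z$. Define

$$
\Omega_0(h)=\hat\eta^TG\hat\eta+\int_0^1\eta^TW\eta\,dt .
$$

The map $h\mapsto\zeta$ is compact, and $\|\zeta\|_\infty\le C\|h\|_1$. Hence $\Omega_0(h)-\int_0^1 h^TRh\,dt$ is weakly sequentially continuous. Moreover, if $\hat h=0$ and $h$ vanishes outside $(t-\delta,t+\delta)$, then

$$
\Omega_0(h)=\int_0^1h(s)^TR(t)h(s)\,ds+o(1)\|h\|^2\qquad(\delta\to0). \tag{2}
$$

LEMMA 3.1 *Let $(\bar x,\bar u)$ and $(x,u)$ be admissible, let $\bar p$ be the adjoint of the first pair, and put $y=x-\bar x$, $z=\int_0^\cdot(u-\bar u)\,dt$. As $x,\bar x\to x^0$ uniformly, we have $B^T\bar p\to\sigma$ in $C^1$, $\Omega_0(z)\to0$, and*

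$$
\|y\|_\infty\le C\|z\|_\infty,\qquad \|y\|_2+|y(1)|\le C\|z\|,
$$

$$
J(x,u)-J(\bar x,\bar u)=\int_0^1\bar p^TB\dot z\,dt+\tfrac12\Omega_0(z)+o(1)\|z\|^2 .
$$

*Proof.* The first claim follows from the adjoint equation. The function $w=y-Bz$ satisfies $|\dot w|\le C(|w|+|z|)$, so Gronwall's lemma gives the two estimates. Integrating $\frac d{dt}(\bar p^Ty)$ and using Taylor's formula, we find that the cost difference equals

$$
\int_0^1\bar p^TB\dot z\,dt+\tfrac12y(1)^TGy(1)+\tfrac12\int_0^1y^TWy\,dt+o(1)\big(\|y\|_2^2+|y(1)|^2\big). \tag{3}
$$

Finally, $\frac d{dt}(y-\eta)=A(y-\eta)+o(1)|y|$, whence $\|y-\eta\|_\infty=o(1)\|y\|_2$. ∎

The elements of $V$ are uniformly Lipschitz continuous. So every $z\in V$ with small $\|z\|$ is uniformly small and generates a trajectory close to $x^0$.

REMARK 3.1 Inequality (1) implies the conclusion $\Delta J\ge c\|y\|_2^2$ of Felgenhauer's theorem, where $\Delta J=J(x,u)-J(x^0,u^0)$. In the strict bang-bang case the two are equivalent. Indeed, there $|y(1)|\le C(\|y\|_2+F(z))$, and (3) gives $F(z)\le C(\Delta J+\|y\|_2^2)$ for small $y$. Also $\|z\|^2\le CF(z)$ by (5) below.

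LEMMA 3.2 *Quadratic growth fails if and only if there are $z_\nu\in V$ with $0<\tau_\nu=\|z_\nu\|\to0$ and*

$$
\limsup\,\tau_\nu^{-2}\big(2F(z_\nu)+\Omega_0(z_\nu)\big)\le0. \tag{4}
$$

*If stable growth fails, such a sequence exists with $V,F$ replaced by the objects $V_\nu,F_\nu$ formed with functions $\sigma_\nu\to\sigma$ in $C^1$ and controls $\bar u_\nu$ minimizing $\sigma_\nu^Tu$ over $U$.*

*Proof.* By Lemma 3.1, (4) excludes (1). Conversely, violations with $c=\varepsilon=1/\nu$ give a sequence with (4) and $\Omega_0(z_\nu)\to0$. Suppose that $\tau_\nu$ stays away from zero along a subsequence. There $F_\nu(z_\nu)\to0$, and we replace $z_\nu$ by $s_\nu z_\nu\in V_\nu$, where $s_\nu\to0$ and $F_\nu(z_\nu)/s_\nu\to0$. ∎

We need an elementary estimate. Let $\beta\in C^1$ satisfy $|\dot\beta|\ge\kappa>0$ on an interval, and let $|v|\le2$, $\beta v\ge0$ there. Then

$$
\int\beta v\,dt\ \ge\ \frac\kappa4\Big[\Big(\int v_+\Big)^2+\Big(\int v_-\Big)^2\Big]\ \ge\ \max\Big\{\frac\kappa4\Big(\int v\Big)^2,\ \frac\kappa8\Big(\int|v|\Big)^2\Big\}. \tag{5}
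$$

This holds because a given mass is cheapest when placed with density 2 where $|\beta|$ is smallest.

An *impulse* of size $\xi$ at time $t$ in component $i$ is the element of $X$ whose $i$-th component is $(\xi\mathbf 1_{[t,1]},\xi)$ and whose other components vanish. A *train* is a finite sum of impulses at distinct pairs $(i,t)$ with $t\in Z_i$. It is *feasible* if $t\in S_i^+$ whenever $\xi>0$ and $t\in S_i^-$ whenever $\xi<0$. Feasible trains form a convex cone. For a train $h$ we have $\langle\psi,h\rangle=\sum\psi_i(t)\xi$, and we put

$$
q(h)=\tfrac14\sum|\dot\sigma_i(t)|\,\xi^2,\qquad \Omega(h)=\Omega_0(h)+2q(h).
$$

In the strict bang-bang case, $\Omega$ is the Hessian w.r.t. the switching points (Felgenhauer, 2005, formula (50)), with $\xi=\pm2\times$ shift.

LEMMA 3.3 *If (1) holds with some $c\ge0$, then $\Omega(h)\ge2c\|h\|^2$ for every feasible train $h$.*

*Proof.* Fix $\alpha>0$. For each $i$, surround the impulse times by disjoint small intervals on which $\dot\sigma_i$ oscillates by at most $\alpha$. Consider an impulse $\xi>0$ at $t$, with interval $O$; negative impulses are symmetric. The set $M=\{s\in O:u_i^0(s)<1\}$ has positive measure.

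If $M\cap Z_i$ has positive measure, let $\dot z_i$ be the multiple of $(1-u_i^0)\mathbf 1_{M\cap Z_i}$ with integral $\tau\xi$. For small $\tau$ this is admissible, and it contributes nothing to $F$.

Otherwise $\sigma_i>0$ somewhere in $O$. Since $\sigma_i(t)=0$, some component of $\{\sigma_i>0\}$ has an endpoint in $O\cap Z_i$. Put $\dot z_i=2$ on the interval of length $\tau\xi/2$ inside this component and adjacent to that endpoint. The contribution to $F$ is at most $\frac14(|\dot\sigma_i(t)|+\alpha)\tau^2\xi^2$.

The resulting $z\in V$ satisfies $z(1)=\tau\hat h$. The function $z/\tau-h$ is bounded and vanishes outside the chosen intervals. Apply (1) and Lemma 3.1, divide by $\tau^2$, and let $\tau\to0$. Then shrink the intervals and let $\alpha\to0$. ∎

## 4. Stable growth. Riccati approach

Fix $\rho>0$ and put $N_i=\{t\in[0,1]:\operatorname{dist}(t,D_i)\le\rho\}$, which is empty if $D_i$ is. However complicated $D_i$ may be, $N_i$ is a finite union of nondegenerate closed intervals. The set $Y_i$ of zeros of $\sigma_i$ outside the interior of $N_i$ is finite, and these zeros are simple.

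Let $0=\theta_0<\dots<\theta_l=1$ consist of $0$, $1$, the endpoints of all these intervals, and the points of all $Y_i$. Define

$$
I_j=\{i:(\theta_j,\theta_{j+1})\subset N_i\}\quad(j<l),\qquad I_l=\emptyset,\qquad E_j=\{i\notin I_j:\theta_j\in N_i\cup Z_i\}.
$$

Let $\Lambda_j$ be the diagonal matrix, indexed by $E_j$, with entries $\frac12|\dot\sigma_i(\theta_j)|$ if $\theta_j\notin N_i$ and $0$ otherwise.

The *Riccati recursion* runs backwards from $Q(1+)=G$. At $\theta_j$, with $E=E_j$ and $Q^\pm=Q(\theta_j\pm)$, it reads

$$
P_j=B_E^TQ^+B_E+\Lambda_j,\qquad Q^-=Q^+-Q^+B_EP_j^{-1}B_E^TQ^+ . \tag{6}
$$

On $(\theta_j,\theta_{j+1})$, with $I=I_j$, it reads

$$
\dot Q+QA+A^TQ+W=MR_I^{-1}M^T,\qquad M=Q\Gamma_I+WB_I . \tag{7}
$$

The recursion is *regular* if all $P_j\succ0$ and if, on each closed interval, $R_{I_j}\succ0$ and the solution of (7) exists.

A *$\rho$-train* is a finite sum of impulses of arbitrary signs at times $t\in N_i\cup Z_i$. Let $X_\rho$ be the closure of the $\rho$-trains in $X$. With the conventions $h(0-)=0$ and $h(1+)=\hat h$, an element of $X_\rho$ is given by free parameters $h_{I_j}\in L_2(\theta_j,\theta_{j+1})$ and $h_{E_j}(\theta_j+)$. Components outside $I_j$ are constant on $(\theta_j,\theta_{j+1})$, and those outside $I_j\cup E_j$ keep their previous value. Writing $\xi_j$ for the jump of $h_{E_j}$ at $\theta_j$, set

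$$
\Omega_\rho(h)=\Omega_0(h)+\sum_j\xi_j^T\Lambda_j\xi_j .
$$

This form is continuous on $X_\rho$, because $\Lambda_j$ weights only components that are constant on both sides of $\theta_j$. If $\rho'<\rho$, then $X_{\rho'}\subset X_\rho$, and $\Omega_{\rho'}\ge\Omega_\rho$ on $X_{\rho'}$.

THEOREM 4.1 *For an arbitrary extremal of (P), the following are equivalent:*

*(a) it has stable quadratic growth;*

*(b) $\Omega_\rho$ is coercive on $X_\rho$ for some $\rho>0$;*

*(c) the Riccati recursion is regular for some $\rho>0$.*

*In this case (b) and (c) hold for all smaller $\rho$ as well.*

We first compare (b) and (c).

LEMMA 4.1 *For fixed $\rho$, the recursion is regular if and only if $\Omega_\rho$ is coercive on $X_\rho$.*

*Proof.* Suppose that the recursion is regular from $1+$ down to a time $s$, which may be a one-sided node $\theta_j\pm$.

We claim that $QB_{I_j}=0$ on the $j$-th interval. By (7),

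$$
\tfrac d{dt}(QB_I)=(MR_I^{-1}\Gamma_I^T-A^T)\,QB_I ,
$$

so it suffices to check the right endpoint. An index $i\in I_j$ belongs either to $I_{j+1}$, or to $E_{j+1}$ with zero entry in $\Lambda_{j+1}$. In both cases (6) and backward induction give $Q(\theta_{j+1}-)B_i=0$. This proves the claim, and it follows that $M^TB_I=R_I$.

Let $\eta$ start from a vector $\eta_s$ at time $s$ and be driven by a $\rho$-train $h$ with impulses after $s$. Between impulses, $\dot\eta=A\eta$. Impulses in the components $I_j$ do not change $\eta^TQ\eta$. Integrating (7) and completing squares in (6), we obtain

$$
\hat\eta^TG\hat\eta+\int_s^1\eta^TW\eta\,dt+\sum\xi_j^T\Lambda_j\xi_j
=\eta_s^TQ(s)\eta_s+\int_s^1r^TR_Ir\,dt+\sum r_j^TP_j^{-1}r_j . \tag{8}
$$

The sums run over the nodes after $s$, and the residuals are

$$
r=R_I^{-1}M^T\eta=h_I+R_I^{-1}M^T(\zeta+B_{I^c}h_{I^c}),
$$

$$
r_j=B_E^TQ^+\eta(\theta_j+)+\Lambda_j\xi_j=P_jh_E(\theta_j+)+B_E^TQ^+\big(\zeta(\theta_j)+B_{E'}h_{E'}(\theta_j-)\big)-\Lambda_jh_E(\theta_j-).
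$$

Here $\zeta(s)=\eta_s$, and $E'$ is the complement of $I_j\cup E_j$.

These expressions are continuous in $h$, so (8) extends to all $h\in X_\rho$ vanishing before $s$. They form a triangular system for the parameters of $h$, consisting of the invertible blocks $P_j$ and of Volterra equations of the second kind. Hence $h\mapsto(r,(r_j))$ is an affine isomorphism. If the whole recursion is regular, (8) with $s=0-$ and $\eta_s=0$ proves coercivity.

Conversely, let $\Omega_\rho$ be coercive. Short pulses in the components $I_j$, together with (2), show that $R_{I_j}\succ0$ on $[\theta_j,\theta_{j+1}]$. We now proceed backwards.

Suppose that $\theta_j+$ has been reached. Take an impulse $\xi\ne0$ in the components $E_j$ at $\theta_j$, and continue it with zero residuals. By (8), $\xi^TP_j\xi=\Omega_\rho(h)>0$. So $P_j\succ0$.

Inside an interval, (8) shows that $\eta_s^TQ(s)\eta_s$ is the minimum of its left side over $h$. That side equals $\Omega_\rho(h)+O(|\eta_s|\|h\|)+O(|\eta_s|^2)$, uniformly in $s$. Its minimum therefore lies between $-C|\eta_s|^2$ and $C|\eta_s|^2$. Thus $Q$ stays bounded and extends to the closed interval. ∎

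*Proof of Theorem 4.1.* It remains to compare (a) and (b).

(b)⇒(a). Suppose that stable growth fails, and take the sequence of Lemma 3.2. Then $F_\nu(z_\nu)=O(\tau_\nu^2)$. Fix $\alpha\in(0,\frac12)$. For $t\in Y_i$ let $O_t=(t-\delta,t+\delta)\cap[0,1]$. Choose $\delta$ so small that these intervals are disjoint for each $i$, that $O_t$ misses $N_i$ if $t\notin N_i$, and that $|\dot\sigma_{\nu,i}|\ge(1-\alpha)|\dot\sigma_i(t)|$ on $O_t$ for large $\nu$.

Outside $N_i\cup\bigcup O_t$, the functions $|\sigma_{\nu,i}|$ are bounded away from zero for large $\nu$. So the $L_1$ norm of $\dot z_{\nu,i}$ on this set is $O(\tau_\nu^2)$. By (5), its $L_1$ norm on $O_t$ is at most $C\tau_\nu$, with $C$ independent of $\delta$.

Define $h_\nu\in X_\rho$ by keeping $\dot z_{\nu,i}$ on $N_i$, collecting its integral over $O_t\setminus N_i$ into an impulse at $t$, and discarding the rest. Then

$$
\|h_\nu-z_\nu\|\le C\sqrt\delta\,\tau_\nu+o(\tau_\nu),\qquad 2F_\nu(z_\nu)\ge(1-\alpha)\sum_j\xi_j^T\Lambda_j\xi_j ,
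$$

where the second estimate is again (5). Consequently,

$$
2F_\nu(z_\nu)+\Omega_0(z_\nu)\ge\Omega_\rho(h_\nu)-C(\alpha+\sqrt\delta)\tau_\nu^2-o(\tau_\nu^2).
$$

For small $\alpha$ and $\delta$ this contradicts (4).

(a)⇒(b). Let $c,\varepsilon$ be the constants of stable growth. Choose $\chi_i\in C^1$ with values in $[0,1]$ that vanishes exactly on $N_i$, equals $1$ where $\operatorname{dist}(t,D_i)\ge2\rho$, and satisfies $|\dot\chi_i|\le C/\rho$. Within distance $2\rho$ of $D_i$ we have $\dot\sigma_i=o(1)$ and $\sigma_i=o(\rho)$. So we can fix $\rho$ such that $\tilde\sigma_i=\chi_i\sigma_i$ satisfies $\|\tilde\sigma-\sigma\|_{C^1}<\varepsilon/2$.

For small $\alpha>0$, let $\tilde u_i=(1-\alpha)u_i^0$ on $N_i$ and $\tilde u_i=u_i^0$ elsewhere. If $0\in Z_i\setminus N_i$, we also move this simple zero into the interior. To do so, subtract from $\tilde\sigma_i$ the constant $\tilde\sigma_i(\alpha)$ times a fixed cutoff function near $0$, and reverse the sign of $\tilde u_i$ on $[0,\alpha]$. The endpoint $1$ is treated likewise.

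Let $\tilde x,\tilde p$ be the state and adjoint of $\tilde u$, and put $g=\tilde\sigma-B^T\tilde p$. For small $\alpha$, Lemma 3.1 gives $\|g\|_{C^1}<\varepsilon$ and $\|\tilde x-x^0\|_\infty<\varepsilon$. The pair $(\tilde x,\tilde u)$ is an extremal of $(\mathrm P^g)$ with switching function $\tilde\sigma$, so it has quadratic growth with constant $c$.

Every $\rho$-train is feasible for this extremal, once the impulses at the moved zeros are moved along with them. The slope of $\tilde\sigma_i$ vanishes on $N_i$, and at the other zeros its modulus is at most $|\dot\sigma_i|+o(1)$. Apply Lemma 3.3 and let $\alpha\to0$. This gives $\Omega_\rho(h)\ge2c\|h\|^2$ for all $\rho$-trains, and hence on $X_\rho$. ∎

REMARK 4.1 In the strict bang-bang case, (7) is equation (28) of Felgenhauer (2005), and $\Omega_\rho=\Omega$ acts on a finite-dimensional space. Integrating that equation along a train shows that conditions (i)–(iii) of her Theorem 5.1 imply $\Omega_0\ge0$ on trains. Since $q$ is positive definite, (b) follows. So her theorem is contained in Theorem 4.1, whose test also allows $\Omega_0$ to be indefinite.

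## 5. Strong local optimality without quadratic growth

Let $d_\rho$ be the supremum of the dimensions of subspaces of $X_\rho$ on which $\Omega_\rho\le0$, and put $d=\min_\rho d_\rho$. For a $C^1$ matrix function $\Psi$ with $m$ columns and a number $\gamma>0$, consider

$$
(\mathrm P_a)\qquad\min\ J(x,u)+\frac\gamma2|\ell(u)-a|^2,\qquad \ell(u)=\int_0^1\Psi(u-u^0)\,dt .
$$

After adding the states $\dot w=\Psi u$, this is a problem of the form (P).

THEOREM 5.1 *Let the extremal $(x^0,u^0)$ satisfy (K). Then $d<\infty$, and there are $\Psi$ with $d$ rows and $\gamma,\varepsilon,c>0$ with the following properties.*

*(i) For small $a\in\mathbb R^d$, problem $(\mathrm P_a)$ has exactly one extremal $(x^a,u^a)$ with $\|x^a-x^0\|_\infty\le\varepsilon$. The map $a\mapsto z^a=\int_0^\cdot(u^a-u^0)\,dt\in X$ is Lipschitz continuous, and the function*

$$
\Phi(a)=J(x^a,u^a)-J(x^0,u^0)+\frac\gamma2|\ell(u^a)-a|^2
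$$

*is of class $C^{1,1}$, with $\Phi(0)=0$ and $\nabla\Phi(a)=\gamma(a-\ell(u^a))$.*

*(ii) For admissible $(x,u)$ with $x$ close to $x^0$, and $a=\ell(u)$,*

$$
J(x,u)-J(x^0,u^0)\ge\Phi(a)+c\|z-z^a\|^2. \tag{9}
$$

*(iii) The pair $(x^0,u^0)$ is a (strict) strong local minimizer if and only if $0$ is a (strict) local minimizer of $\Phi$.*

*(iv) For every $\mu\ge2$, a local estimate $J(x,u)-J(x^0,u^0)\ge c_1\|z\|^\mu$ with some $c_1>0$ holds if and only if a local estimate $\Phi(a)\ge c_2|a|^\mu$ with some $c_2>0$ holds.*

The next lemma provides $\Psi$. It also shows that neither (K) nor the dimension $d$ can be improved within this construction.

LEMMA 5.1 *There are $\gamma$ and a matrix $\Psi$ with $d'$ rows such that $(x^0,u^0)$ has stable growth in $(\mathrm P_0)$ if and only if (K) holds and $d'\ge d$. Condition (K) implies $d<\infty$.*

*Proof.* Passing to $(\mathrm P_0)$ does not change $\sigma$ or $R$. It adds $\gamma|\ell h|^2$ to $\Omega_\rho$, where $\ell h$ is the vector of the functionals $\langle\psi,h\rangle$ given by the rows $\psi$ of $\Psi$.

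Suppose that the growth is stable. By Theorem 4.1, $R_{I_j}\succ0$ on the closed intervals, which gives (K). Moreover $\Omega_\rho$ is positive on $\ker\ell\setminus\{0\}$, which gives $d_\rho\le d'$.

Conversely, assume (K). By compactness, $R_{I_j}\succ0$ on all closed intervals once $\rho$ is small. Apart from the $h_{I_j}$, the space $X_\rho$ has only finitely many parameters. So the operator representing $\Omega_\rho$ is a compact perturbation of a coercive one. Its spectral subspace for $(-\infty,0]$ has finite dimension $d_\rho$, and $\Omega_\rho$ is coercive on the orthogonal complement.

Since $d_\rho$ does not increase as $\rho$ decreases, we may assume $d_\rho=d$. Let $\ell h$ be the coordinate vector of the projection of $h$ onto that subspace. Then $\Omega_\rho+\gamma|\ell\,\cdot|^2$ is coercive for large $\gamma$. This persists when the functionals are approximated by ones with smooth $\psi$, and when zero rows are added. Theorem 4.1 completes the proof. ∎

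*Proof of Theorem 5.1.* We first show that $x_\nu\to x^0$ uniformly implies $z_\nu\to0$ uniformly. By the state equation, every uniform accumulation point $z\in V$ satisfies $B\dot z=0$. Then $\sigma^T\dot z=0$, so $\dot z_i=0$ a.e. outside $Z_i$, and hence a.e. outside $D_i$. Now $\dot z^TR\dot z=0$ and (K) give $z=0$. Thus the added states do not change the notion of a strong neighborhood.

Take $\Psi$ and $\gamma$ from Lemma 5.1. Up to a constant, $(\mathrm P_a)$ is the perturbation of $(\mathrm P_0)$ by $g=-\gamma\Psi^Ta$. Choose $\varepsilon$ so small that stable growth applies in the tube $\|x-x^0\|_\infty\le\varepsilon$.

By weak* compactness of the controls, $(\mathrm P_a)$ has a minimizer over this tube. Comparing it with $u^0$ and using the growth in $(\mathrm P_0)$, we get $c\|z\|^2\le\gamma a^T\ell(u)\le C|a|\|z\|$. For small $a$ the minimizer therefore lies in the interior of the tube, and so it is an extremal.

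Stable growth shows that there is no other extremal in the tube. It also gives (9), because the penalty vanishes at $u$ when $a=\ell(u)$. Adding the growth inequalities for two parameters $a,a'$ yields

$$
2c\|z^a-z^{a'}\|^2\le\gamma(a-a')^T\big(\ell(u^a)-\ell(u^{a'})\big)\le C|a-a'|\,\|z^a-z^{a'}\| .
$$

The function $\Phi(a)-\frac\gamma2|a|^2$ is a minimum of affine functions of $a$, and the minimizing slope $-\gamma\ell(u^a)$ is Lipschitz continuous. This proves (i) and (ii).

If $0$ is a (strict) local minimizer of $\Phi$, then (9) shows that $(x^0,u^0)$ is a (strict) strong local minimizer. The converse follows from the definition of $\Phi$. For strictness, note that $a\ne0$ implies $u^a\ne u^0$ or $\ell(u^a)\ne a$. This proves (iii).

For (iv), growth of $J$ gives $\Phi(a)\ge c'|\ell(u^a)|^\mu+\frac\gamma2|\ell(u^a)-a|^2\ge c_2|a|^\mu$ for small $a$. The converse follows from (9) and $\|z\|\le\|z-z^a\|+C|a|$. ∎

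In the strict bang-bang case, let $\Sigma^0$ be the vector of all switching points of all components. Let $\phi(\Sigma)$ be the cost obtained when these points are moved independently to $\Sigma$.

COROLLARY 5.1 *In the strict bang-bang case, with switches of any multiplicity, $(x^0,u^0)$ is a (strict) strong local minimizer if and only if $\Sigma^0$ is a (strict) local minimizer of $\phi$.*

*Proof.* Necessity is clear. For sufficiency, note that (K) is void. The switching function of $(x^a,u^a)$ tends to $\sigma$ in $C^1$ as $a\to0$. So $u^a$ has the structure of $u^0$, with switching points $\Sigma(a)\to\Sigma^0$. Hence

$$
\Phi(a)=\phi(\Sigma(a))-\phi(\Sigma^0)+\tfrac\gamma2|\ell(u^a)-a|^2,
$$

and Theorem 5.1(iii) applies. ∎

For (P), this proves Felgenhauer's conjecture without its hypothesis on the Hessian.

## 6. Quadratic growth. No-gap conditions

Quadratic growth need not be stable. To characterize it, put

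$$
T_i=D_i\cap S_i^+\cap S_i^-,\qquad I(t)=\{i:t\in T_i\}.
$$

Let $T^*$ be the set of all $t$ such that $I(t)\ne\emptyset$ and $t$ is isolated in $\bigcap_{i\in I(t)}T_i$. This set is at most countable. Consider the following conditions.

**(I)** There is $c>0$ such that $\Omega(h)\ge c\|h\|^2$ for all feasible trains.

**(L$_t$)** There are $c_t,\delta_t>0$ such that
$$F(z)+\tfrac12\int_0^1z(s)^TR(t)z(s)\,ds\ge c_t\|z\|_2^2$$
for all $z\in V$ with $z(1)=0$ that vanish outside $(t-\delta_t,t+\delta_t)$.

THEOREM 6.1 *An arbitrary extremal of (P) has quadratic growth if and only if (I) holds and (L$_t$) holds at every $t\in T^*$. Condition (L$_t$) is satisfied whenever $R_{I(t)}(t)\succ0$.*

The proof rests on two lemmas.

LEMMA 6.1 *(a) Every $t\notin T_i$ has a neighborhood $O$ such that $\int_O|\dot z_i|\,ds\le C(\|z\|+F(z)^{1/2})$ for all $z\in V$.*

*(b) If $I(t)=\emptyset$ or $R_{I(t)}(t)\succ0$, then (L$_t$) holds.*

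*(c) If (I) holds, then $R_{I(t)}(t)-c\,\mathrm{Id}$ is positive semidefinite for all $t\notin T^*$.*

*Proof.* Let $t\notin T_i$. Either $t\notin S_i^+\cap S_i^-$, so that $\dot z_i$ has a fixed sign near $t$, or $t$ is a simple zero.

(a) In the first case, test $\dot z_i$ with a nonnegative cutoff function and integrate by parts. In the second case, use (5).

(b) Let $z$ be as in (L$_t$), with $\delta_t=\delta$ small, and let $i\notin I(t)$. In the first case $z_i$ is monotone and vanishes at both ends of the interval, so $z_i=0$. In the second case (5) gives $\|z_i\|_2^2\le C\delta F(z)$. Moreover,

$$
z^TR(t)z\ge\kappa|z_{I(t)}|^2-C\sum_{i\notin I(t)}z_i^2
$$

for some $\kappa>0$. For small $\delta$, the negative terms are absorbed by $F$.

(c) Choose $t'\to t$, $t'\neq t$, in $\bigcap_{i\in I(t)}T_i$. Opposite impulses $\pm\xi\in\mathbb R^{I(t)}$ at $t$ and $t'$ form a feasible train with $q=0$. Apply (2). ∎

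LEMMA 6.2 *Assume (I). Let $h_\nu\rightharpoonup h$ in $X$ and $e_\nu\to e\in\mathbb R$ in one of the following situations:*

*(α) $\tau_\nu h_\nu\in V$, $0<\tau_\nu\to0$, and $e_\nu=\tau_\nu^{-2}F(\tau_\nu h_\nu)$;*

*(β) all zeros are two-sided, $h_\nu$ is a $\rho_\nu$-train, $\rho_\nu\to0$, and $2e_\nu=\Omega_{\rho_\nu}(h_\nu)-\Omega_0(h_\nu)$.*

*Then $\Omega_0(h)+2e\ge c\|h\|^2$.*

*Proof.* Extend $q$ by $+\infty$ outside the feasible trains, and let $q^*$ be its convex conjugate. It suffices to show that

$$
\langle\psi,h\rangle-e\le q^*(\psi)\qquad\text{for all }\psi\in W_2^1 . \tag{10}
$$

Indeed, the Fenchel–Moreau theorem then provides feasible trains converging to $h$ in $X$ with $\limsup q\le e$, and (I) passes to the limit.

Let $q^*(\psi)<\infty$. Then $\psi_i\le0$ on $D_i\cap S_i^+$ and $\psi_i\ge0$ on $D_i\cap S_i^-$. The functions $\psi_i^\delta=\operatorname{sign}(\psi_i)(|\psi_i|-\delta)_+$ converge to $\psi_i$ in $W_2^1$ as $\delta\to0$.

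In case (α), $D_i$ has an open neighborhood $O_i$ on which $\psi_i^\delta\dot z_i\le0$ for all $z\in V$. To see this, take $t\in D_i$. If $\psi_i(t)=0$, then $\psi_i^\delta$ vanishes near $t$. If $\psi_i(t)<0$, then $t\notin S_i^-$, so $\dot z_i\ge0$ near $t$. The case $\psi_i(t)>0$ is symmetric.

The complement of $O_i$ contains only finitely many zeros of $\sigma_i$, all of them simple. Almost everywhere on it,

$$
(\tau\psi_i^\delta-\sigma_i)\dot z_i\le2\big(\tau\psi_i^\delta\operatorname{sign}\sigma_i-|\sigma_i|\big)_+ .
$$

The right side is supported within distance $O(\tau)$ of those zeros. A side of such a zero $t$ on which $\pm\sigma_i>0$ contributes at most

$$
\tau^2\,\frac{(\pm\psi_i(t))_+^2}{|\dot\sigma_i(t)|}+o(\tau^2)
$$

to the integral. Impulses of the sign $\pm$ are feasible at $t$, and the coefficient of $\tau^2$ is the maximum of $\psi_i(t)\xi-\frac14|\dot\sigma_i(t)|\xi^2$ over them. Summing, we obtain

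$$
\langle\psi^\delta,h_\nu\rangle-e_\nu\le q^*(\psi)+o(1).
$$

In case (β), $\psi_i=0$ on $D_i$. So $\psi_i^\delta$ vanishes on $N_i$ for large $\nu$, and the same inequality follows by maximizing over each remaining impulse. Letting $\nu\to\infty$ and then $\delta\to0$ proves (10). ∎

*Proof of Theorem 6.1.* Condition (I) is necessary by Lemma 3.3. Condition (L$_t$) is necessary by (2) and Lemma 3.2. The last assertion is Lemma 6.1(b).

For sufficiency, note that (L$_t$) holds at every $t$ by Lemma 6.1(b),(c). By continuity of $R$ and a finite covering, there are $c_1,\delta_1>0$ such that

$$
2F(z)+\int_0^1z^TRz\,dt\ge c_1\|z\|_2^2 \tag{11}
$$

for all $z\in V$ with $z(1)=0$ that are supported in an interval of length at most $\delta_1$. Suppose that a sequence satisfies (4), and put $h_\nu=z_\nu/\tau_\nu$. We may assume that $h_\nu\rightharpoonup h$.

*Step 1: truncation.* Pass to a subsequence such that $\alpha_i(M)=\lim_\nu\int\min\{h_{\nu,i}^2,M^2\}\,dt$ exists for all $i$ and all integers $M$. Choose $M_\nu\to\infty$ so slowly that $\int\min\{h_{\nu,i}^2,M_\nu^2\}\,dt\to\alpha_i(\infty):=\sup_M\alpha_i(M)$. Let $b_\nu$ be the componentwise truncation of $h_\nu$ at $\pm M_\nu$, and put $w_\nu=h_\nu-b_\nu$. Since

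$$
\int_0^1(b_{\nu,i}^2-M^2)_+\,dt\to\alpha_i(\infty)-\alpha_i(M),
$$

the functions $|b_\nu|^2$ are uniformly integrable.

The function $w_\nu$ vanishes outside the open set $O_\nu=\{\max_i|h_{\nu,i}|>M_\nu\}$. This set has measure at most $M_\nu^{-2}$ and, for large $\nu$, contains neither $0$ nor $1$. Therefore $b_\nu\rightharpoonup h$ and $\int|b_\nu||w_\nu|\,dt\to0$.

At almost every time, one of $\dot b_{\nu,i},\dot w_{\nu,i}$ equals $\dot h_{\nu,i}$ and the other is zero. As $U$ is a box, $\tau_\nu b_\nu$ and $\tau_\nu w_\nu$ belong to $V$, and

$$
F(z_\nu)=F(\tau_\nu b_\nu)+F(\tau_\nu w_\nu).
$$

*Step 2: the concentrating part.* Apply (11) to the restriction of $\tau_\nu w_\nu$ to each component of $O_\nu$, and sum. This gives

$$
2\tau_\nu^{-2}F(\tau_\nu w_\nu)+\int_0^1w_\nu^TRw_\nu\,dt\ge c_1\|w_\nu\|_2^2 .
$$

*Step 3: the remaining part.* By (4) we may assume that $\tau_\nu^{-2}F(\tau_\nu b_\nu)\to e$. Lemma 6.2 gives $\Omega_0(h)+2e\ge c\|h\|^2$.

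By Lemma 6.1(a), the $b_{\nu,i}$ have uniformly bounded variation locally outside $T_i$. Together with uniform integrability, this shows that $v_\nu=b_\nu-h$ satisfies $v_{\nu,i}\to0$ in $L_2([0,1]\setminus T_i)$. Since $T^*$ is a null set, Lemma 6.1(c) yields

$$
\int_0^1v_\nu^TRv_\nu\,dt\ge c\|v_\nu\|_2^2+o(1).
$$

Finally,

$$
\Omega_0(h_\nu)=\Omega_0(h)+\int_0^1v_\nu^TRv_\nu\,dt+\int_0^1w_\nu^TRw_\nu\,dt+o(1),
$$

$$
1=\|h\|^2+\|v_\nu\|_2^2+\|w_\nu\|_2^2+o(1).
$$

Adding the estimates, we see that the expression in (4) is at least $\min\{c,c_1\}+o(1)$. This is a contradiction. ∎

COROLLARY 6.1 *Let $m=1$, let $f$ be $C^2$ in $(t,x)$, and let $B\in C^2$. Then an extremal has quadratic growth if and only if (I) holds and $R>0$ on $T_1$.*

*Proof.* Sufficiency is part of Theorem 6.1. For necessity, by Lemma 6.1(c) we need only consider an isolated point $t$ of $T_1$. Differentiating $\dot\sigma=-\Gamma^Tp$ gives $\ddot\sigma=b-Ru^0$ with a continuous function $b$. In a punctured neighborhood of $t$, the control is bang-bang and switches only at simple zeros.

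Suppose that these switches accumulate at $t$. Let $t_1<t_2$ be consecutive ones, with $u^0=\omega\in\{\pm1\}$ between them. Then

$$
|\dot\sigma(t_1)|+|\dot\sigma(t_2)|=\int_{t_1}^{t_2}(\omega b-R)\,ds .
$$

Apply (I) and (2) to the train $\mathbf 1_{[t_1,t_2)}$. In the limit we get $R(t)+\omega b(t)\ge2c$. Both signs $\omega$ occur arbitrarily close to $t$, so $R(t)>0$.

Otherwise $t$ is an interior point, with $u^0=\omega$ on its right and $u^0=-\omega$ on its left. Since $u^0\sigma\le0$ and $\sigma(t)=\dot\sigma(t)=0$, the one-sided limits of $\ddot\sigma$ give $R(t)\ge|b(t)|$. If $R(t)=0$, then $\sigma(s)=o(|s-t|^2)$. The variation $z(s)=\omega(\delta-|s-t|)_+$ then has $F(z)=o(\delta^3)$ and $\|z\|_2^2=\frac23\delta^3$, contrary to (L$_t$). ∎

COROLLARY 6.2 *Assume (K), and let all zeros of all $\sigma_i$ be two-sided. Then quadratic growth is equivalent to regularity of the Riccati recursion for some $\rho$. In particular, this is so in the strict bang-bang case.*

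*Proof.* Regularity implies growth by Theorem 4.1. Suppose that growth holds but no $\Omega_\rho$ is coercive. Then there are $\rho_\nu\to0$ and $\rho_\nu$-trains $h_\nu\rightharpoonup h$ with $\|h_\nu\|=1$ and $\Omega_{\rho_\nu}(h_\nu)\le o(1)$. Along a subsequence, Lemma 6.2(β) gives $\Omega_0(h)+2e\ge c\|h\|^2$.

Locally outside $D_i$, the $h_{\nu,i}$ eventually lie in a fixed finite-dimensional space of step functions, so they converge strongly there. By (K) and a finite covering of $[0,1]$, we obtain $\Omega_0(h_\nu-h)\ge\kappa\|h_\nu-h\|^2+o(1)$ for some $\kappa>0$. Hence $\Omega_{\rho_\nu}(h_\nu)\ge\min\{c,\kappa\}+o(1)$, a contradiction. ∎

## 7. Examples

EXAMPLE 7.1 (infinitely many bang and singular arcs) The middle-thirds Cantor set has $2^{j-1}$ gaps of length $3^{-j}$ in generation $j$. Choose $\beta\in C^\infty$ positive on the gaps of odd generation and zero elsewhere. Choose $u^0\in C^\infty$ with values in $(-1,1)$ on the gaps of even generation and equal to $-1$ elsewhere. With $r=\int_0^\cdot u^0\,dt$, $x(0)=0$ and a parameter $\lambda\ge0$, consider

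$$
\dot x_1=u,\qquad\dot x_2=t(x_1-r),\qquad\dot x_3=\tfrac12(x_1-r)^2+\beta u,
$$

$$
k(x)=x_3+\tfrac12(x_1-r(1))^2-\tfrac\lambda2x_2^2 .
$$

Then $u^0$ is extremal, $\sigma=\beta$ and $R=1$. All zeros are degenerate and two-sided, and

$$
\Omega(h)=\hat h^2+\|h\|_2^2-\lambda\Big(\int_0^1th\,dt\Big)^2 .
$$

The closure of the trains consists of all $h$ that are constant on each odd gap, with $\hat h$ arbitrary. The projection of the function $t$ onto these functions has squared norm

$$
\frac13-\frac1{12}\sum_{j\text{ odd}}\frac{2^{j-1}}{27^{j}}=\frac{2873}{8700}.
$$

So quadratic growth holds exactly for $\lambda<8700/2873\approx3.028$, and it is then stable by Corollary 6.2. The form $\Omega_0$ is indefinite on $X$ as soon as $\lambda>3$. Above the threshold, Lemma 3.3 with $c=0$ excludes local optimality. At the threshold $d=1$, so Theorem 5.1 reduces the question to a function of one variable.

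EXAMPLE 7.2 (growth without the Kelley condition) Put $s=t-\frac12$, and consider

$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1x_2+su_2,\qquad x(0)=(-\tfrac12,-\tfrac12,0),
$$

$$
k(x)=x_3+\sum_{i=1}^2\Big(\tfrac18x_i+\tfrac12(x_i+\tfrac12)^2\Big).
$$

The control $u_1^0=u_2^0=-\operatorname{sign}s$ is extremal, with $\sigma_1=\frac12s|s|$ and $\sigma_2=\frac12s|s|+s$. Since $R_{11}=0$, condition (K) fails. On trains we have $\Omega=\xi_1^2+\xi_1\xi_2+\frac32\xi_2^2$, so (I) holds.

To verify (L$_{1/2}$), let $z$ be as in that condition and put $\alpha=|z_1(\frac12)|=\|z_1\|_\infty$. Integration by parts and $|\dot z_1|\le2$ give

$$
F(z)\ge\int_0^1|s||z_1|\,dt\ge\frac{\alpha^3}{12}.
$$

Splitting the integral of $z_1^2$ at $|s|=\alpha$, we obtain $\|z_1\|_2^2\le25F(z)$. By (5), $\|z_2\|_2^2\le C\delta F(z)$ for $\delta=\delta_{1/2}$. So $F$ absorbs the term $\int z_1z_2\,dt$ when $\delta$ is small.

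The extremal thus has quadratic growth, but the growth is not stable. In particular, Corollary 6.1 does not extend to vector controls.

*Conclusion:* For (P), stable growth and quadratic growth are characterized at every extremal, and strong local optimality is reduced to finite dimension under (K). For $m\ge2$ we have no algebraic form of (L$_t$) at points where the Kelley matrix is not positive definite. Terminal constraints and matrices $B$ depending on the state are not covered.
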